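# The convergence time of belief propagation for matchings

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine how many iterations sum-product belief propagation (BP) needs on matching models. Let $G=(V,E)$ be a graph with edge weights $w_e>0$. Give each matching a probability proportional to the product of its weights, vertices being free to stay unmatched. This is the monomer–dimer model. On a bipartite graph it is also the posterior distribution of data association [12]. For this model BP is the recursion

$$m^0_{u\to v}=0,\qquad m^{t+1}_{u\to v}=\frac{w_{uv}}{1+\sum_{k\sim u,\;k\ne v}m^t_{k\to u}}.\tag{1}$$

Its fixed point gives the Bethe approximation $Z_B$ of the partition function [13]. We write $\Delta$ for the maximum degree and set

$$W=\max_v\sum_{e\ni v}w_e,\qquad \ell=\log(1+W).$$

Recursion (1) converges on every finite graph [7, 8]. Lelarge [7] showed that, when all weights equal a parameter $z\to\infty$, its fixed point solves the fractional matching and vertex cover problems. Unlike the results on max-product [3, 9], this does not require a unique optimum. He left the convergence time open [7, Section 3].

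The quantitative bounds known to us rest on contraction. The bound of Williams and Lau [12] grows linearly with $W$ in the worst case. For equal weights, the correlation decay of Bayati et al. [2] gives about $\sqrt W$ iterations. Both bounds are exponential in the bit length of the weights. They are also exponential in $1/\varepsilon$ at the value $z=e^{\Theta(1/\varepsilon)}$ that guarantees a $(1-\varepsilon)$-optimal fractional matching at bounded degree. For perfect matchings, Vontobel [10] obtains a geometric rate whose exponent depends on the instance.

We answer Lelarge's question for recursion (1) as it stands, without damping and on every graph.

* **Free energy.** The Bethe estimate read from iterations $t$ and $t+1$ decreases to $\log Z_B$, and its error is at most $|V|\ell^2/t$. An error $\varepsilon$ per vertex therefore takes at most $\lceil\ell^2/\varepsilon\rceil$ iterations. This is optimal up to a constant when $W$ is large and $W^{-1/4}\le\varepsilon\le1$.
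* **Matchings.** For all $z\ge(e^2\Delta)^{1/\varepsilon}$, BP gives a $(1-2\varepsilon)$-optimal fractional matching after $O(\varepsilon^{-2}\log 2\Delta+\varepsilon^{-1}\log^2 2\Delta)$ iterations. The bound depends neither on $z$ nor on $|V|$. The order $\varepsilon^{-2}$ is optimal already for $\Delta=4$.
* **Individual beliefs.** These can need $\Omega(\sqrt W)$ iterations to approach their limits. The first two results thus hold long before BP is near its fixed point.

The free energy bound extends to the cavity-monotone factors of Salez [8], which include $b$-matching and determinantal factors.

The closest result of this type is that of Koehler [6]. He bounded the free energy error of BP without correlation decay by following a monotone trajectory, and we take this strategy from him. His proof is for ferromagnetic Ising models, whereas our factors are repulsive. Bounds of order $\varepsilon^{-2}\log|V|$ are known for proportional allocation, a different iteration for bipartite matchings [1].

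Section 2 sets the notations and Section 3 treats the fixed point. The rate is proved in Section 4 and applied to matchings and covers in Section 5. Section 6 gives the lower bounds.

## 2 Definitions and notations

The graph is finite and simple, with no isolated vertex. A *half-edge* is a pair $d=(v,e)$ with $e\ni v$, and $D$ is the set of half-edges. The involution $J$ of $\mathbb R^D$ exchanges the two halves of each edge. Scalar functions and inequalities apply to vectors coordinatewise. We write $\phi(x)=\log(1+e^x)$, $\sigma=\phi'$, and $\operatorname{ent}$ for the binary entropy.

**Definition 1 (factor).** A factor at $v$ is a polynomial $h_v(y)=\sum_U c_v(U)\prod_{e\in U}y_e$, where $U$ ranges over sets of edges at $v$. We require $c_v\ge0$, $c_v(\emptyset)=1$ and $c_v(\{e\})>0$ for all $e\ni v$. For $\theta\in\mathbb R^D$ we set

$$A_v(\theta)=\log h_v\big((e^{\theta_{v,e}})_{e\ni v}\big),\qquad A=\sum_vA_v,\qquad p=\nabla A,\qquad C=\nabla^2A.$$

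Draw independently at each $v$ a set $U$ with probability proportional to $c_v(U)\exp\sum_{e\in U}\theta_{v,e}$. Then $p(\theta)$ and $C(\theta)$ are the mean and the covariance of the resulting vector of $\{0,1\}^D$.

**Definition 2 (cavity-monotone factors [8]).** The factors are cavity-monotone if, for every $\theta$ and $d$,

$$C_{dd'}\le0\quad(d'\ne d),\qquad \sum_{d'}C_{dd'}>0.$$

We assume this property throughout.

**Definition 3 (messages and beliefs).** For $d=(v,e)$ let

$$T_d(\theta)=\sigma^{-1}(p_d(\theta))-\theta_d=\log\frac{\partial_eh_v}{h_v|_{y_e=0}}(e^\theta).$$

This function does not depend on $\theta_d$, and it extends continuously to $\theta=-\infty$. The messages and beliefs of BP are

$$\theta^0=-\infty,\qquad\theta^{t+1}=JT(\theta^t),\qquad p^t=p(\theta^t)=\sigma(\theta^t+J\theta^{t+1}).$$

Differentiating the first expression of $T_d$ gives

$$\partial_{d'}T_d=C_{dd'}/C_{dd}\qquad(d'\ne d).\tag{2}$$

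The *matching model* has $h_v=1+\sum_{e\ni v}\sqrt{w_e}\,y_e$. For $e=uv$, the substitution $m^t_{u\to v}=\sqrt{w_e}\exp\theta^t_{v,e}$ gives (1), and

$$p^t_{v,e}=\frac{m^t_{u\to v}}{1+\sum_{k\sim v}m^t_{k\to v}}.$$

Within the block of $v$, the off-diagonal entries of $C$ are $-p_dp_{d'}$ and the row sums are $p_d(1-\sum_ep_{v,e})$. Definition 2 is therefore satisfied.

Two other families satisfy it as well (see also [8]).

* *$b$-matchings.* Here $U$ consists of independent Bernoulli variables conditioned on $|U|\le b$. Two of them are negatively correlated because the distribution function of the sum of the others is log-concave. The row sum equals $\operatorname{Cov}(1_{e\in U},|U|)$. It is positive because $\Pr(e\in U\mid |U|=j)$ is nondecreasing in $j$, again by log-concavity, and is not constant.
* *Real stable factors.* These do not vanish when all variables lie in the open upper half-plane. An example is $\det(I+K\operatorname{diag}y)$ with $K\succeq0$ of positive diagonal. The ratio $R=h_v|_{y_e=0}/\partial_eh_v$ then has nonnegative imaginary part on that domain, so it is nondecreasing on the positive orthant. For $y>0$, it also follows that $x\mapsto R(xy)$ has the form $\alpha x+\gamma-\sum_i a_i/(x+b_i)$ with $a_i,b_i>0$. This function is concave on $[0,\infty)$, so $\langle y,\nabla R\rangle\le R(y)-R(0)<R(y)$. By (2), Definition 2 holds.

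**Definition 4 (Bethe partition function).** Let $P\subset[0,1]^D$ be the set of marginal vectors of families of laws $\mu_v$ supported on $\{c_v>0\}$. For $q\in P$, let $H(q)$ be the maximum of $\sum_{v,U}\mu_v(U)\log(c_v(U)/\mu_v(U))$ over the families with marginals $q$. Put

$$f(q)=2H(q)-\sum_{d\in D}\operatorname{ent}(q_d).$$

A *pseudo-marginal* is a point $q\in P$ with $Jq=q$, and its Bethe value is $F(q)=f(q)/2$. The maximum of $F$ is $\log Z_B$.

**Definition 5 (Bethe estimate and residual).** With $A_t=A(\theta^t)$ and $B_t=\sum_d\phi\big((\theta^t+J\theta^{t+1})_d\big)$, we set

$$\Phi_t=\tfrac12(A_t+A_{t+1}-B_t),\qquad r_t=\|p^t-Jp^{t+1}\|_1.$$

Thus $\Phi_t$ is the usual Bethe formula, vertex terms minus edge terms, evaluated on two consecutive iterations. The residual $r_t$ measures the disagreement between the two ends of the edges.

Our bounds involve two quantities which are known after two iterations:

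$$L=\|\theta^1-\theta^2\|_\infty,\qquad\Lambda=A_1.$$

For the matching model, $L\le\ell$ and $\Lambda\le|V|\ell$.

## 3 Existence and uniqueness

By (2), the negative of the Jacobian of $T$ is a strictly substochastic matrix. Up to sign, a change of an outgoing message is an average of the incoming changes and of one state that never moves. Brun et al. [5] use averaging with such a pinned state to prove convergence of Sinkhorn's algorithm with deletions and insertions. We need the following consequences.

**Lemma 3.1.**

(a) The map $T$ reverses order, and $N(\theta)=\sum_dp_d(\theta)$ is nondecreasing.

(b) If $\theta'\ge\theta$ or $\theta'\le\theta$, then with $p=p(\theta)$ and $\rho=e^{\theta'-\theta}$,

$$A(\theta')-A(\theta)\le\sum_d\log(1-p_d+p_d\rho_d).$$

This also holds for each factor separately.

*Proof.* Part (a) follows from (2) and from $\partial_dN=\sum_{d'}C_{dd'}$.

For (b), moving only coordinate $d$ from $\theta_d$ to $\theta'_d$ changes $A$ by exactly $\log(1-p_d+p_d\rho_d)$. Now move the coordinates one after another. All moves have the same sign and the mixed derivatives of $A$ are nonpositive. Hence each increment is at most what it would be if that coordinate moved first. ∎

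The next lemma extends the concavity proved for matchings in [7, 10]. Put

$$\lambda(\theta)=\theta-T(\theta),\qquad g(\theta)=2A(\theta)-\sum_d\phi(\theta_d+T_d(\theta)).$$

Both $f$ and $g$ are sums over vertices of terms $f_v$ and $g_v$.

**Lemma 3.2.** The function $f$ is concave on $P$. For all $q\in P$ and $\theta\in\mathbb R^D$,

$$f(q)+\langle q,\lambda(\theta)\rangle\le f(p(\theta))+\langle p(\theta),\lambda(\theta)\rangle=g(\theta).\tag{3}$$

Both statements hold for each factor separately.

*Proof.* The polytope $P$ contains $0$ and the unit vectors, so it has full dimension. By the standard duality of exponential families [11, Chapter 3], $p$ is a diffeomorphism onto the interior of $P$. Moreover $H$ is continuous on $P$, and at $p=p(\theta)$ we have

$$H=A-\langle\theta,p\rangle,\qquad\nabla H=-\theta,\qquad\nabla^2H=-C^{-1}.$$

Let $C_0$ be the diagonal part of $C$, with entries $p_d(1-p_d)$. The matrix $2C_0-C$ is diagonally dominant, so $C\preceq2C_0$. Hence $\nabla^2f=C_0^{-1}-2C^{-1}\preceq0$.

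Next, $\nabla f=-2\theta+\sigma^{-1}(p)=-\lambda(\theta)$, so the inequality in (3) is the tangent inequality. The equality follows from $\operatorname{ent}(\sigma(x))=\phi(x)-x\sigma(x)$ at $x=\theta_d+T_d(\theta)$. ∎

The convergence statement below is due to Salez [8]. We include its proof for completeness.

**Theorem 3.3.** The map $JT$ has a unique fixed point $\theta^*$. The messages converge to it, and

$$\theta^2\le\theta^4\le\dots\le\theta^*\le\dots\le\theta^3\le\theta^1.\tag{4}$$

The vector $\beta=p(\theta^*)$ maximizes $F$, and $g(\theta^*)=2\log Z_B$.

*Proof.* Since $JT$ reverses order, it preserves the box $[\theta^2,\theta^1]$ and sends every point into it in two steps. On this compact box, the absolute row sums of its Jacobian are bounded by a constant smaller than $1$. It is thus a contraction for the supremum norm. The inequalities (4) follow by induction from $\theta^0\le\theta^2$ and $\theta^0\le\theta^*$.

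The vector $\beta=\sigma(\theta^*+J\theta^*)$ is a pseudo-marginal. The vector $\lambda^*=\lambda(\theta^*)=\theta^*-J\theta^*$ satisfies $J\lambda^*=-\lambda^*$, so it is orthogonal to all pseudo-marginals. For such a point $q$, (3) gives $f(q)\le f(\beta)=g(\theta^*)$. ∎

## 4 A convergence rate

**Theorem 4.1.** For cavity-monotone factors on any graph, the sequences $(r_t)_{t\ge1}$ and $(\Phi_t)_{t\ge1}$ are nonincreasing, and

$$r_t\le\frac{2\Lambda}{t},\qquad 0\le\Phi_t-\log Z_B\le\frac{Lr_t}{2}\le\frac{L\Lambda}{t}.\tag{5}$$

For even $t\ge2$, the vector $q^t=(p^t+Jp^t)/2$ is a pseudo-marginal, and

$$\sum_{k\ge1}\big(\log Z_B-F(q^{2k})\big)\le\tfrac34L\Lambda.\tag{6}$$

*Proof.* Fix $t\ge1$ and write

$$p=p^t,\quad p'=Jp^{t+1},\quad\xi=\theta^t+J\theta^{t+1},\quad\eta=\theta^{t+2}-\theta^t.$$

Then $p=\sigma(\xi)$ and $p'=\sigma(\xi+\eta)$. By (4), $\eta\ge0$ for even $t$ and $\eta\le0$ for odd $t$. We abbreviate $N_t=N(\theta^t)$, $g_t=g(\theta^t)$ and $\lambda^t=\lambda(\theta^t)=\theta^t-J\theta^{t+1}$. Note that

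$$J\lambda^{t+1}=-\lambda^t-\eta.\tag{7}$$

Reindexing by $J$ gives $B_{t+1}=\sum_d\phi(\xi_d+\eta_d)$. Lemma 3.1(b) therefore reads

$$A_{t+2}-A_t\le B_{t+1}-B_t=\sum_d\log\frac{1-p_d}{1-p'_d}.\tag{8}$$

The slack in (8) is exactly $2(\Phi_t-\Phi_{t+1})$. Hence $\Phi_t$ is nonincreasing, and its limit is $g(\theta^*)/2=\log Z_B$.

*The residual.* All coordinates of $p-p'$ have the same sign, so

$$r_t=|N_t-N_{t+1}|.$$

This comparison of total masses is the one used for uniqueness in [4, 7, 8]. By (4) and Lemma 3.1(a), $N_t$ increases to $N(\theta^*)$ along even times and decreases to it along odd times. Thus $r_t$ is nonincreasing.

For odd $t$ we have $p'\le p$. The derivative of $-\log(1-x)$ is at least $1$ on $[0,1)$, so (8) gives

$$r_t\le B_t-B_{t+1}\le A_t-A_{t+2}\qquad(t\text{ odd}).\tag{9}$$

Since $A\ge0$, the odd residuals sum to at most $\Lambda$. There are at least $t/2$ odd indices up to $t$, and monotonicity gives $r_t\le2\Lambda/t$.

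*The estimate.* Apply (3) at $\theta^*$ with $q=p^t$, and then with $q=p^{t+1}$. Using (7) and $J\lambda^*=-\lambda^*$, we get

$$g_t-g(\theta^*)\le\langle p,\lambda^t-\lambda^*\rangle,\qquad g_{t+1}-g(\theta^*)\le\langle p',\lambda^*-\lambda^t-\eta\rangle.$$

Convexity of $\phi$ gives $B_{t+1}-B_t\le\langle p',\eta\rangle$. Add these three inequalities. Since $4\Phi_t=g_t+g_{t+1}+B_{t+1}-B_t$, the result is

$$4(\Phi_t-\log Z_B)\le\langle p-p',\lambda^t-\lambda^*\rangle.$$

By (4), $\|\lambda^t-\lambda^*\|_\infty\le2L$. This proves (5).

*The pseudo-marginals.* Let $t\ge2$ be even, so that $Jp\le p^{t+1}$. The map $\theta\mapsto\sigma^{-1}(Jp)-T(\theta)$ preserves order and sends $\theta^{t+1}$ below itself. It is bounded below, because $T\le J\theta^1$. Its iterates from $\theta^{t+1}$ therefore decrease to a fixed point $\tilde\theta$, which satisfies $p(\tilde\theta)=Jp$. Thus $Jp\in P$, and $q^t$ is a pseudo-marginal.

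With $\tilde\lambda=\lambda(\tilde\theta)=J\xi-2T(\tilde\theta)$, we have

$$\lambda^t+J\tilde\lambda=2\theta^t-2JT(\tilde\theta)\ge2(\theta^2-\theta^1)\ge-2L.$$

Three applications of (3) give

$$\begin{aligned}
f(\beta)&\le f(p)+\langle\lambda^t,p-\beta\rangle,\\
f(\beta)&\le f(p^{t+1})-\langle\lambda^t+\eta,p'-\beta\rangle,\\
f(p^{t+1})&\le f(Jp)+\langle J\tilde\lambda,p-p'\rangle.
\end{aligned}$$

Add them, and use $f(p)+f(Jp)\le2f(q^t)$, $p\le p'$ and $\eta\ge0$. We obtain

$$4\big(\log Z_B-F(q^t)\big)\le2Lr_t+\langle\beta,\theta^{t+2}-\theta^t\rangle.$$

Now sum over even $t\ge2$. The residuals sum to at most $\Lambda$, since $r_t\le r_{t-1}$. The last terms telescope to at most $LN(\theta^*)\le LN_1$. Finally, Lemma 3.1(b) with $\theta=\theta^1$ and $\theta'\to-\infty$ gives $N_1\le\Lambda$. This proves (6). ∎

By concavity, the mean of $q^2,\dots,q^{2k}$ is a pseudo-marginal whose Bethe value is within $3L\Lambda/(4k)$ of the optimum.

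On a bipartite graph, BP splits into two runs which alternate between the two sides, as in [12]. The number $\Phi_t$ is the mean of their Bethe estimates. Inequality (8) holds factor by factor, so each of the two estimates decreases to $\log Z_B$. Each has therefore an error of at most $2L\Lambda/t$.

## 5 From beliefs to matchings and covers

We now consider the matching model with all weights equal to $z$, which is the setting of [7]. The pseudo-marginals are the fractional matchings, that is, the vectors $q\ge0$ on edges with $\sum_{e\ni v}q_e\le1$. Write $|q|=\sum_eq_e$, and let $\nu^*$ be its maximum. By duality, $\nu^*$ is also the least size of a fractional vertex cover, that is, of a vector $x\ge0$ on vertices with $x_u+x_v\ge1$ on each edge.

**Theorem 5.1.** Let $0<\varepsilon\le1$ and $z\ge z_0=(e^2\Delta)^{1/\varepsilon}$. Put

$$\tau(z)=32\log(1+z\Delta)\,(1/\varepsilon+\log\Delta).$$

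(a) For every even $t\ge\tau(z_0)$, we have $|q^t|\ge(1-2\varepsilon)\nu^*$.

(b) For every odd $s$, the numbers

$$x^s_v=\frac{g_v(\theta^s)+g_v(\theta^{s+1})}{4\log z}$$

form a fractional vertex cover. If $t\ge\tau(z)$ is even, one of the covers with $s<t$ has size at most $(1+2\varepsilon)\nu^*$.

*Proof.* Here $\ell=\log(1+z\Delta)$ satisfies $2\le\ell\le2\log z$. The constant vector $1/\Delta$ is a fractional matching, so $|V|\le2|E|\le2\Delta\nu^*$.

*The fixed point.* With $\delta_v=1-\sum_{e\ni v}q_e$, Definition 4 gives $F(q)=|q|\log z+\mathcal E(q)$, where

$$\mathcal E(q)=\sum_e\big[-q_e\log q_e+(1-q_e)\log(1-q_e)\big]-\sum_v\delta_v\log\delta_v.$$

We have $\mathcal E\ge0$, because for $z=1$ each $f_v$ is concave and vanishes at the vertices of its simplex. The inequalities $-\delta\log\delta\le1-\delta$ and $-q\log q\le q\log\Delta+1/\Delta-q$ give

$$\mathcal E(q)\le(1+\log\Delta)|q|+|E|/\Delta\le(2+\log\Delta)\nu^*\le\varepsilon\nu^*\log z.$$

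Since $\beta$ maximizes $F$, it follows that

$$|\beta|\ge(1-\varepsilon)\nu^*,\qquad\log Z_B\le(1+\varepsilon)\nu^*\log z.\tag{10}$$

*A residual bound relative to $\nu^*$.* For odd $s$ let $a_s=A_s-A(\theta^*)\ge0$. Convexity of $A$ gives $a_s\le\langle p^s,\theta^s-\theta^*\rangle\le\ell N_s$. Since $N_{s+1}=2|q^{s+1}|\le2\nu^*$, inequality (9) gives

$$N_s=N_{s+1}+r_s\le2\nu^*+a_s-a_{s+2}.$$

Consequently,

$$a_{s+2}\le(1-1/\ell)\,a_s+2\nu^*.$$

As $a_1\le\ell|V|\le2\ell\Delta\nu^*$, we obtain $a_{2k+1}\le4\ell\nu^*$ for $k=\lceil\ell\log\Delta\rceil$.

Let $t\ge\tau(z)$ be even. Then $t\ge4k$, so at least $t/4$ odd indices lie in $[2k+1,t-1]$. One of them satisfies

$$r_s\le a_s-a_{s+2}\le16\ell\nu^*/t\le\varepsilon\nu^*/2.\tag{11}$$

*Proof of (a).* For such a time $t$ we have $2|q^t|=N_{t+1}-r_t\ge2|\beta|-r_s$. With (10) and (11), this proves (a) for $z=z_0$.

For larger $z$ we use an observation of [7]. A joint induction on (1) shows that $m^t$ is nondecreasing in $z$ and that $m^t/z$ is nonincreasing in $z$. Hence

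$$2|q^t|=\sum_v\Big(1-\frac1{1+\sum_{u\sim v}m^t_{u\to v}}\Big)$$

is nondecreasing in $z$, and (a) follows.

*Proof of (b).* Apply (3) to the factor $v$, first with $q=0$ and then with the unit vector of an edge $e$. This gives $g_v(\theta)\ge0$ and $g_v(\theta)\ge\log z+\lambda_{v,e}(\theta)$. Sum the second inequality over both ends of $e=uv$ and over the times $s$ and $s+1$. For odd $s$, (7) gives $\lambda^s+J\lambda^{s+1}\ge0$. Hence $x^s_u+x^s_v\ge1$.

For the index $s$ of (11), inequalities (5) and (9) give

$$\log z\sum_vx^s_v=\Phi_s+\tfrac14(B_s-B_{s+1})\le\log Z_B+\ell\,(a_s-a_{s+2}).$$

We conclude with (10), (11) and $\ell\le2\log z$. ∎

With $\varepsilon=1/(8|V|)$, part (a) gives $|q^t|\ge\nu^*-1/8$ after $O(|V|^2\log2\Delta)$ iterations. Since $2\nu^*$ is an integer, this determines $\nu^*$ exactly.

## 6 Worst-case examples

### 6.1 Deviation from the Bethe free energy

**Proposition 6.1.** Consider the complete bipartite graph $K_{n,n+1}$ with $n\ge3$ and all weights equal to $w\ge4n^2$. For $1\le t\le n\ell/8$,

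$$\Phi_t-\log Z_B\ge\ell/640,\qquad r_t\ge1/320.$$

*Proof.* Write $w/X_k$ for the message sent by the smaller side at time $2k+1$. Two steps of (1) give

$$X_0=1,\qquad X_{k+1}=1+\frac{nwX_k}{X_k+(n-1)w}.$$

Thus $X_{k+1}+n-1\le\frac n{n-1}(X_k+n-1)$. It follows that $X_k\le w/2$ for $k\le k_0=(n-1)\log(w/(2n))$. Since $\ell\le2\log w\le4\log(w/(2n))$, we have $k_0\ge n\ell/8$.

Fix $k\le k_0$ and a vertex of the larger side. At time $2k+1$, each of its $n$ beliefs equals $p=w/(X_k+nw)\ge2/(2n+1)$. Two iterations later, its incoming messages have been multiplied by $\rho=X_k/X_{k+1}\le1-1/(2n)$. Put $x=p(1-\rho)\ge1/(n(2n+1))$. The contribution of this vertex to the slack in (8) is

$$n\log(1-x)-\log(1-nx)=\sum_{j\ge2}\frac{(n^j-n)x^j}{j}\ge\frac{n(n-1)x^2}2.$$

There are $n+1$ such vertices, and the others contribute nonnegative amounts. Hence

$$\Phi_{2k+1}-\Phi_{2k+2}\ge\frac{n^2-1}{4n(2n+1)^2}\ge\frac1{40n}.$$

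If $t\le k_0$, at least $k_0/2$ of these decrements occur from time $t$ on. So $\Phi_t-\log Z_B\ge k_0/(80n)\ge\ell/640$. The bound on $r_t$ follows from (5). ∎

At $t=\lfloor n\ell/8\rfloor$, both bounds in (5) are therefore attained up to absolute constants. Given a large $W$ and $W^{-1/4}\le\varepsilon\le1$, take $n=\lfloor\ell/(2000\varepsilon)\rfloor$ and $w=W/(n+1)$. The error per vertex then exceeds $\varepsilon$ during $\Omega(\ell^2/\varepsilon)$ iterations.

### 6.2 Deviation from the maximum matching

Let $G_n$, for $n\ge2$, have $2n$ layers of two vertices, with consecutive layers completely joined. Then $\Delta=4$, $|V|=4n$ and $\nu^*=2n$.

**Proposition 6.2.** There is an absolute constant $c>0$ with the following property. On $G_n$, for every $z>0$ and every even $t$, the inequality $|q^t|\ge\nu^*-1/8$ implies $t\ge cn^2$.

*Proof.* We bound $A_t$ from above and from below. For even $s$, let $M_s=|V|-N_s=2(\nu^*-|q^s|)$ be the total unmatched belief. By assumption $M_t\le1/4$.

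Increasing $z$ preserves this assumption, so we may take $z$ as large as we wish. Theorem 5.1(a), with $\varepsilon$ of order $s^{-1/2}$, then gives $M_s=O(n/\sqrt s)$ for all even $s$ with $2\le s\le t$. For bounded $s$ this bound is trivial.

By symmetry, each belief has an equal twin at the same vertex, so all beliefs are at most $1/2$. For even $s\ge2$, (8) then gives

$$A_{s+2}-A_s\le2r_s=2(N_{s+1}-N_s)\le2M_s.$$

All messages at time $2$ are at most $1$, so $A_2=O(n)$. Summing over $s$ yields $A_t=O(n\sqrt t)$.

Now consider time $t$. For a vertex of layer $2j-1$, let $\alpha_j$ be its belief in one edge to layer $2j$. Let $\gamma_{j-1}$ be its belief in one edge to layer $2j-2$, and $\delta_j$ its unmatched belief. Set $\gamma_0=\gamma_n=0$. Then

$$2\gamma_{j-1}+2\alpha_j=1-\delta_j,\qquad2\alpha_j+2\gamma_j\le1,$$

where the inequality comes from $Jp^t\le p^{t+1}$. Since $\sum_j\delta_j\le M_t/2\le1/8$, induction gives

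$$2\gamma_j\le\delta_1+\dots+\delta_j\le\tfrac18,\qquad2\alpha_j\ge1-(\delta_1+\dots+\delta_j)\ge\tfrac78.$$

Let $x_j$ and $y_j$ be the messages at time $t$ from layer $2j$ to layers $2j-1$ and $2j+1$. For $j<n$ we have $x_{j+1}/y_j=\alpha_{j+1}/\gamma_j\ge7$. The denominators of $x_j$ and $y_j$ in (1) have the forms $1+a+2b$ and $1+2a+b$, so $y_j\ge x_j/2$. Also $x_1=\alpha_1/\delta_1\ge1$. Hence $x_j\ge3^{j-1}$, and

$$A_t\ge2\sum_{j=1}^n\log x_j\ge n(n-1).$$

Comparing the two bounds on $A_t$ proves the claim. ∎

An additive error $1/8$ on $G_n$ is a relative error $1/(16n)$. The order $\varepsilon^{-2}$ in Theorem 5.1(a) is thus optimal at bounded degree, whatever the choice of $z$.

### 6.3 Deviation from the limiting beliefs

**Proposition 6.3.** Give the four-cycle the alternating weights $w_1=w+\sqrt w$ and $w_2=w$. If $w$ is large enough, then $\|p^t-\beta\|_\infty\ge1/10$ for $1\le t\le\sqrt w/5$.

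*Proof.* Let $\beta_1,\beta_2$ be the limiting beliefs and $\delta=1-\beta_1-\beta_2$. The fixed point equation gives $\beta_i(1-\beta_i)=w_i\delta^2$. Subtracting the two equations yields

$$\beta_1-\beta_2=\sqrt w\,\delta=\sqrt{\beta_2(1-\beta_2)}.$$

As $w\to\infty$ we have $\delta\to0$, and hence $\beta_1-\beta_2\to1/\sqrt5>2/5$.

The two messages satisfy $x^{t+1}=w_1/(1+y^t)$ and $y^{t+1}=w_2/(1+x^t)$. By induction, $|\log(x^t/y^t)|\le t/\sqrt w$. The two beliefs at time $t$ therefore differ by at most $1/5$. One of them is then at distance at least $1/10$ from its limit. ∎

## 7 Conclusion

On matching models, BP reaches the Bethe free energy within $\varepsilon$ per vertex in $\lceil\log^2(1+W)/\varepsilon\rceil$ iterations. At bounded degree and for large $z$, it finds a $(1-\varepsilon)$-optimal fractional matching in $O(\varepsilon^{-2})$ iterations. Section 6 shows that both orders are attained, and that no bound polylogarithmic in $W$ holds for individual beliefs.

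The proofs use the initialization in (1) and the fact that every factor allows the empty set. Other initial messages and exact degree constraints are not covered. We have also not determined the optimal dependence on $\Delta$ in Theorem 5.1.
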